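# A Short Consistency Proof for Frobenius Norm Regularization of the Multivariate Von Mises Distribution

Claude

*Autonomous unpublished manuscript*

A penalty that stabilizes an estimator on small samples should not prevent it from reaching the true parameter on large ones. Rodriguez-Lujan, Larrañaga, and Bielza stated this property for their Frobenius norm penalized pseudo-likelihood estimator of the multivariate von Mises distribution. We give a short, self-contained proof for independent samples from the model, with fixed dimension and fixed penalization matrices. It rests on one application of Jensen's inequality and on the ordinary strong law of large numbers. It needs no derivatives, no concavity of the objective, no uniform law of large numbers, and no compact parameter space. The convergence is almost sure, and the mean may be known or estimated by the sample circular mean. The same argument gives an explicit error bound and the square-root convergence rate.

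## 1. INTRODUCTION

Wind directions, torsion angles in proteins, and angles between dendrites are all measurements on a circle, and their analysis belongs to directional statistics.[1] A common model for several dependent angles is the multivariate von Mises distribution.[2] Because its normalizing constant is hard to evaluate, it is usually fitted by Besag's pseudo-likelihood.[3]

Razavian et al.[4] added an $L_1$ penalty to this criterion. Rodriguez-Lujan et al.[5] proposed a weighted Frobenius norm penalty, and their Proposition 1 states that the resulting estimator is consistent. Their proof applies a uniform law of large numbers and Dini's theorem on a compact neighborhood of the true parameter. It takes as given that the expected criterion has a well-separated maximum at that parameter, and it does not bound the sample criterion outside the neighborhood. A complete proof has to deal with both points.

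Pseudo-likelihood asymptotics for independent samples are classical.[6] Laman Trip and van Wieringen[7] treat penalized exponential families, assuming a compact parameter space and a strictly convex penalty. Three established methods avoid compactness. The first uses concavity of the criterion.[8–10] The second bounds its Hessian throughout a neighborhood, as has been done for Ising models.[11,12] The third is Bach's self-concordant analysis,[13,14] which uses third derivatives to control the criterion by its gradient and Hessian at the true parameter alone.

Our argument is closest to the third method. We obtain control of the same kind without differentiating, from a one-line inequality. It shows directly that all parameters outside a small ball eventually score less than the true one, which is the form of conclusion used by Wald.[15] The inequality is an instance of the classical change-of-measure bound associated with Gibbs and with Donsker and Varadhan,[16] and we claim no novelty for it. Our contribution is to use it in place of the analytic steps of the methods above.

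Section 2 fixes the model and the estimator. Section 3 proves consistency and derives the error bound. Section 4 compares the proof with the alternatives, and Section 5 closes with some open directions.

## 2. THE MULTIVARIATE VON MISES MODEL

### 2.1. Density Function

Let $\mathbb{T}^p=(\mathbb{R}/2\pi\mathbb{Z})^p$ and $d=p(p+1)/2$. The model has a mean $\boldsymbol\mu\in\mathbb{T}^p$, concentrations $\kappa_j>0$, and a symmetric matrix $\boldsymbol\Lambda=(\lambda_{jk})$ with zero diagonal. Define two vectors in $\mathbb{R}^d$:

$$
\boldsymbol\xi=\big((\kappa_j)_j,\ (\lambda_{jk})_{j<k}\big),\qquad
\boldsymbol T(\boldsymbol x)=\big((\cos x_j)_j,\ (\sin x_j\sin x_k)_{j<k}\big)
$$

The multivariate von Mises density at $\boldsymbol\theta$ is $f_{\boldsymbol\xi}(\boldsymbol\theta-\boldsymbol\mu)$, where

$$
f_{\boldsymbol\xi}(\boldsymbol x)=\frac{\exp\{\boldsymbol\xi\cdot\boldsymbol T(\boldsymbol x)\}}{C(\boldsymbol\xi)} \tag{1}
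$$

and $C(\boldsymbol\xi)$ is the normalizing constant. Equation (1) defines a positive density for every $\boldsymbol\xi\in\mathbb{R}^d$. In the Euclidean norm, $\|\boldsymbol T\|\le\sqrt d\le p$.

### 2.2. Parameter Learning: Penalized Pseudo-Likelihood

Given observations $\boldsymbol\theta^{(1)},\dots,\boldsymbol\theta^{(N)}$, put $\boldsymbol x^{(i)}=\boldsymbol\theta^{(i)}-\hat{\boldsymbol\mu}$. Here $\hat{\boldsymbol\mu}$ is the true mean if that is known. Otherwise it is the sample circular mean, $\hat\mu_j=\arg\sum_i\exp(\mathrm{i}\theta_j^{(i)})$, with $\arg 0=0$.

Let $\mathbf P(\boldsymbol\xi)=\mathrm{diag}(\kappa_1,\dots,\kappa_p)-\boldsymbol\Lambda$. The penalty of Rodriguez-Lujan et al.[5] is determined by a symmetric matrix $\boldsymbol\Phi$ and a triangular matrix $\boldsymbol H$ with nonnegative entries:

$$
pen(\boldsymbol\xi)=-\|(\mathbf P(\boldsymbol\xi)-\boldsymbol\Phi)\circ\boldsymbol H\|_F
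$$

where $\circ$ is the entrywise product. The estimator $\hat{\boldsymbol\xi}_N$ is any maximizer, over the parameter space $\Xi\subseteq\mathbb{R}^d$, of

$$
Q_N(\boldsymbol\xi)=\sum_{i=1}^N\sum_{j=1}^p\log f_{\boldsymbol\xi}\big(x_j^{(i)}\mid\boldsymbol x_{\setminus j}^{(i)}\big)+pen(\boldsymbol\xi) \tag{2}
$$

where $\boldsymbol x_{\setminus j}$ omits the $j$th coordinate. We allow any $\Xi$ that contains the true parameter. This covers both constraints in Ref. 5, namely positive concentrations and positive definite $\mathbf P$. Each of them defines an open set.

The double sum in (2) is the log pseudo-likelihood as defined in Equations (7) and (8) of Ref. 5. The rewritten form in their Equation (13) has a misprinted sign on the interaction term, which would replace $\boldsymbol\Lambda$ by $-\boldsymbol\Lambda$. We follow the definition.

Only one property of the penalty is needed. Let $h$ be the largest entry of $\boldsymbol H$. A triangle of $\mathbf P$ contains each parameter once, so the triangle inequality gives

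$$
|pen(\boldsymbol\xi)-pen(\boldsymbol\xi')|\le\|(\mathbf P(\boldsymbol\xi)-\mathbf P(\boldsymbol\xi'))\circ\boldsymbol H\|_F\le h\|\boldsymbol\xi-\boldsymbol\xi'\| \tag{3}
$$

## 3. PROPERTIES OF THE PENALIZED ESTIMATOR

### 3.1. Consistency

PROPOSITION 1. *Fix $p$, $\boldsymbol\Phi$, and $\boldsymbol H$. Let the observations be independent with density $f_{\boldsymbol\xi_0}(\boldsymbol\theta-\boldsymbol\mu_0)$, where $\boldsymbol\xi_0\in\Xi$ has positive concentrations. Center them at $\boldsymbol\mu_0$ or at the sample circular mean. Then, with probability one, for every $\epsilon>0$ and all sufficiently large $N$,*

$$
Q_N(\boldsymbol\xi)<Q_N(\boldsymbol\xi_0)\quad\text{for all }\boldsymbol\xi\in\mathbb{R}^d\text{ with }\|\boldsymbol\xi-\boldsymbol\xi_0\|\ge\epsilon \tag{4}
$$

*In particular, every sequence of maximizers $\hat{\boldsymbol\xi}_N$ converges to $\boldsymbol\xi_0$ almost surely. If $\boldsymbol\xi_0$ is an interior point of $\Xi$, then almost surely a maximizer exists for all large $N$.*

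*Proof.* Suppose that a random variable $Z$ has mean zero and that $t|Z|\le1$ for some $t>0$. Then $1+tZ$ is nonnegative with mean one, so it is a probability weight. The bound $e^{tZ}\ge1+tZ$, followed by Jensen's inequality for this weight, gives for every real $r$

$$
\mathbb E\,e^{rZ}\ \ge\ \mathbb E\big[(1+tZ)e^{(r-t)Z}\big]\ \ge\ e^{(r-t)\mathbb E[(1+tZ)Z]}\ =\ e^{t(r-t)\mathbb E[Z^2]} \tag{5}
$$

We apply this to each conditional distribution. From now on, $\mathbb E$ is expectation under $f_{\boldsymbol\xi_0}$, and $\mathbb E_j$ integrates out $x_j$ against $f_{\boldsymbol\xi_0}(x_j\mid\boldsymbol x_{\setminus j})$. Define the following continuous functions on $\mathbb{T}^p$, none of which depends on $\boldsymbol\xi$:

$$
\boldsymbol D_j=\boldsymbol T-\mathbb E_j\boldsymbol T,\qquad
\boldsymbol g=\sum_{j=1}^p\boldsymbol D_j,\qquad
\boldsymbol W=\sum_{j=1}^p\mathbb E_j\big[\boldsymbol D_j\boldsymbol D_j^{\top}\big]
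$$

Write $\bar{\boldsymbol g}_N$ and $\bar{\boldsymbol W}_N$ for the averages of $\boldsymbol g$ and $\boldsymbol W$ over $\boldsymbol x^{(1)},\dots,\boldsymbol x^{(N)}$. Put $a_N=\|\bar{\boldsymbol g}_N\|+h/N$, and let $b_N$ be the smallest eigenvalue of $\bar{\boldsymbol W}_N$.

*Step 1: A bound valid for every sample.* It suffices to consider $0<\epsilon\le1/p$. Let $\boldsymbol\xi=\boldsymbol\xi_0+r\boldsymbol v$ with $\|\boldsymbol v\|=1$ and $r\ge\epsilon$. Set $Z_j=\boldsymbol v\cdot\boldsymbol D_j$, so that $\mathbb E_jZ_j=0$ and $|Z_j|\le2p$. By (1), and because $\mathbb E_j\boldsymbol T$ does not depend on $x_j$,

$$
\frac{f_{\boldsymbol\xi}(x_j\mid\boldsymbol x_{\setminus j})}{f_{\boldsymbol\xi_0}(x_j\mid\boldsymbol x_{\setminus j})}
=\frac{e^{r\boldsymbol v\cdot\boldsymbol T}}{\mathbb E_je^{r\boldsymbol v\cdot\boldsymbol T}}
=\frac{e^{rZ_j}}{\mathbb E_je^{rZ_j}} \tag{6}
$$

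Apply (5) to the last denominator with $t=\epsilon/2$. Since $t(r-t)\ge\epsilon r/4$, the logarithm of (6) is at most $r\big(Z_j-\frac{\epsilon}{4}\mathbb E_j[Z_j^2]\big)$. Summing over coordinates and observations, and using (3), we obtain

$$
\frac{Q_N(\boldsymbol\xi)-Q_N(\boldsymbol\xi_0)}{Nr}
\ \le\ \boldsymbol v\cdot\bar{\boldsymbol g}_N+\frac hN-\frac\epsilon4\,\boldsymbol v^{\top}\bar{\boldsymbol W}_N\boldsymbol v
\ \le\ a_N-\frac\epsilon4\,b_N \tag{7}
$$

The right-hand side is free of $\boldsymbol\xi$. Thus (4) follows once we show that, almost surely, $a_N\to0$ and $b_N$ has a positive limit.

*Step 2: The two limits.* Assume first that $\hat{\boldsymbol\mu}=\boldsymbol\mu_0$. The strong law of large numbers gives $\bar{\boldsymbol g}_N\to\mathbb E\boldsymbol g=\mathbf 0$ and $\bar{\boldsymbol W}_N\to\mathbb E\boldsymbol W$ almost surely. To see that $\mathbb E\boldsymbol W$ is positive definite, suppose that

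$$
\boldsymbol u^{\top}(\mathbb E\boldsymbol W)\boldsymbol u=\sum_{j=1}^p\mathbb E\big[(\boldsymbol u\cdot\boldsymbol D_j)^2\big]=0
$$

As $f_{\boldsymbol\xi_0}>0$ and $\boldsymbol D_j$ is continuous, $\boldsymbol u\cdot\boldsymbol T=\mathbb E_j[\boldsymbol u\cdot\boldsymbol T]$ everywhere, for each $j$. Hence $\boldsymbol u\cdot\boldsymbol T$ depends on no coordinate and is constant. The function $1$ and the components of $\boldsymbol T$ are nonzero and pairwise orthogonal under the uniform measure, so $\boldsymbol u=\mathbf 0$. This proves (4) for a known mean.

*Step 3: An estimated mean.* The density $f_{\boldsymbol\xi_0}$ is even, so $\mathbb E\sin x_j=0$. The reflection $x_j\mapsto\pi-x_j$ reverses $\cos x_j$ and fixes the other components of $\boldsymbol T$. Since the $j$th concentration is positive, in each reflected pair the point with positive cosine has the larger density. Therefore $\mathbb E\cos x_j>0$, and the strong law gives $\hat{\boldsymbol\mu}\to\boldsymbol\mu_0$ almost surely. The functions $\boldsymbol g$ and $\boldsymbol W$ are uniformly continuous on the torus, so centering at $\hat{\boldsymbol\mu}$ instead of $\boldsymbol\mu_0$ changes their averages by $o(1)$. The limits of Step 2 are unchanged, and (4) holds again.

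Finally, a maximizer satisfies $Q_N(\hat{\boldsymbol\xi}_N)\ge Q_N(\boldsymbol\xi_0)$, so (4) places it within $\epsilon$ of $\boldsymbol\xi_0$. If $\Xi$ contains the closed ball of radius $\epsilon$ about $\boldsymbol\xi_0$, the continuous function $Q_N$ attains a maximum on that ball, and (4) makes this maximum global. □

### 3.2. Error Bound and Extensions

Inequality (7) is deterministic and does not involve $\boldsymbol\Phi$. It therefore also covers penalization matrices computed from the data, an option suggested in Ref. 5.

PROPOSITION 2. *In the setting of Proposition 1, let $\boldsymbol\Phi$ and $\boldsymbol H$ depend on $N$ and on the sample, and write $h_N$ for the largest entry of $\boldsymbol H$. Whenever $4p\,a_N<b_N$, every maximizer satisfies*

$$
\|\hat{\boldsymbol\xi}_N-\boldsymbol\xi_0\|\le\frac{4a_N}{b_N}=\frac{4}{b_N}\Big(\|\bar{\boldsymbol g}_N\|+\frac{h_N}{N}\Big) \tag{8}
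$$

*If $h_N/N\to0$ almost surely, then the conclusions of Proposition 1 hold, and $\|\hat{\boldsymbol\xi}_N-\boldsymbol\xi_0\|=O_P(N^{-1/2}+h_N/N)$.*

*Proof.* The right-hand side of (7) is negative for each $\epsilon\in(4a_N/b_N,\,1/p]$, which gives (8). If $h_N/N\to0$ almost surely, the limits of $a_N$ and $b_N$ are the same as before, and so are the conclusions drawn from them.

For the rate, it remains to show that $\bar{\boldsymbol g}_N=O_P(N^{-1/2})$. With a known mean, this follows from $\mathbb E\|\bar{\boldsymbol g}_N\|^2=\mathbb E\|\boldsymbol g\|^2/N$. With an estimated mean, the same variance calculation puts the average of $\exp\{\mathrm i(\theta_j^{(i)}-\mu_{0j})\}$ within $O_P(N^{-1/2})$ of the positive number $\mathbb E\cos x_j$. The function $\arg$ is Lipschitz near that number, so $\hat{\boldsymbol\mu}-\boldsymbol\mu_0=O_P(N^{-1/2})$. Since $\boldsymbol g$ is smooth on the torus, and hence Lipschitz, recentering changes $\bar{\boldsymbol g}_N$ by $O_P(N^{-1/2})$. □

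Both proofs apply to any penalty satisfying (3), convex or not. This includes the $L_1$ penalty.

One may also read the hypothesis in Ref. 5 as defining $\boldsymbol\xi_0$ through the expected criterion, without assuming that the model is correct. The proof covers this reading when the centering is fixed and $\boldsymbol\xi_0$ is interior to $\Xi$. Let the centered observations be independent with any common law, whose expectation we denote by $\mathbb E^*$. Assume that the expected log pseudo-likelihood $M$ of one observation has its unique maximum over $\Xi$ at $\boldsymbol\xi_0$. By (6), which holds for all real $r$,

$$
M(\boldsymbol\xi_0+r\boldsymbol v)-M(\boldsymbol\xi_0)=r\,\boldsymbol v\cdot\mathbb E^*\boldsymbol g-\sum_{j=1}^p\mathbb E^*\log\mathbb E_je^{rZ_j}
$$

The sum is $O(r^2)$ as $r\to0$, so maximality forces $\mathbb E^*\boldsymbol g=\mathbf 0$. If $\boldsymbol v^{\top}(\mathbb E^*\boldsymbol W)\boldsymbol v=0$, then each $\mathbb E_j[Z_j^2]$ vanishes almost surely. The sum then vanishes for all $r$, contradicting uniqueness. These two facts replace the corresponding ones in Step 2, and Step 1 is unchanged.

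## 4. COMPARISON WITH OTHER PROOFS

We know of no other published proof written for this particular estimator. We therefore compare with Ref. 5 and with the proofs obtained by specializing the three general methods of Section 1, counting the work inside the theorems they invoke. Every complete proof needs a nondegeneracy check like the one in Step 2, and needs to treat the mean if it is estimated. Table I lists the remaining ingredients.

**Table I.** Ingredients of the consistency arguments.

| Method | Facts needed about the criterion | Limit theorem | Exclusion of distant parameters |
|---|---|---|---|
| Original proof[5] | Continuity; separated maximum of its expectation | Uniform strong law; Dini's theorem | Not addressed |
| Concavity[8–10] | Concavity; a gap for its expectation on a sphere | Pointwise law, upgraded to uniform convergence | Chord argument from the sphere |
| Local curvature[11,12] | Two derivatives; Hessian bound on a neighborhood | Law for the score and a matrix | Integration along rays, with concavity |
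| Self-concordance[13,14] | Three derivatives; third bounded by second | Law for the score and Hessian | Integration of a differential inequality |
| Section 3.1 | Identity (6) | Law for $\boldsymbol g$ and $\boldsymbol W$ | Already contained in (5) |

The concavity method is the shortest to quote. Written out, as in Brunel,[10] it passes through the theorem that finite convex functions converging pointwise on a dense subset of an open convex set converge uniformly on its compact subsets.[17] In the present model, a Lipschitz bound and a finite covering could replace that theorem. One would still have to prove concavity, identify the maximizer of the expected criterion, obtain a gap on a sphere, and extend the comparison beyond the sphere.

The two differential methods use statistics like ours. Indeed, $\boldsymbol g$ and $\boldsymbol W$ are the score and the negative Hessian of the log pseudo-likelihood at $\boldsymbol\xi_0$, although the proof does not use this fact. Those methods must then follow the Hessian as the parameter moves. Inequality (5) removes this stage, because it holds at every distance $r$ and involves only the variance at the true parameter. Near and distant parameters are thus excluded by the same line, (7).

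## 5. CONCLUSION AND FUTURE WORK

We have proved that the Frobenius norm penalized pseudo-likelihood estimator is strongly consistent for independent multivariate von Mises samples of fixed dimension, with known or estimated mean. One use of Jensen's inequality reduces the problem to the convergence of a vector average and a matrix average. The result extends to arbitrary prior matrices $\boldsymbol\Phi$ and to confidence matrices $\boldsymbol H$ whose entries are almost surely $o(N)$.

The error bound (8) depends on the smallest eigenvalue of $\bar{\boldsymbol W}_N$, for which we have shown only that the limit is positive. Useful lower bounds in terms of the concentrations and the dependency structure would be a first step toward letting $p$ grow with $N$. The bound also treats the penalty purely as a perturbation, so a finer analysis is needed to explain the small-sample gains reported in Ref. 5.
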